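\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uh}{u_{\mathrm{hex}}}

\begin{document}

\title{Minimum Radiated Energy and Optimal Placement in Large
Rayleigh-Fading Wireless Powered Edge Networks with a Fixed
Device-to-AP Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless powered mobile edge computing (WPMEC) with many access points
(APs), a scheduler decides in every slot which AP charges the wireless
devices (WDs). We determine the leading term of the least radiated energy,
jointly over all online schedulers and all AP placements. We assume
independent Rayleigh fading, linear harvesting, no limit on batteries or
delay, and an energy demand that is a nondecreasing function of the distance
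to the nearest AP. The $M$ APs are placed in a square before $N$ WDs are
dropped uniformly, $N/M$ tends to a positive constant, and the peak energy
grows polynomially and at least linearly in $M$. For every path-loss exponent
$\alpha>2$, the minimum has a closed form and is attained by the hexagonal
grid. In free space, $\alpha=2$, the gain from selecting APs and the gain from
overhearing distant APs have the same order. The minimum is then the value of
a linear program over mixtures of hexagonal grids, and it is approached by
nesting these grids in space. Under a convexity condition that covers pure
local computing and pure offloading, one grid is optimal and the energy obeys
a water-filling equation. With partial offloading, a uniform grid can be
strictly suboptimal. The proofs rest on a non-asymptotic entropy law for AP
selection and on a maximum principle for the overheard energy.
\end{abstract}

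\section{Introduction}
Wireless powered mobile edge computing (WPMEC) lets access points (APs) both
charge small wireless devices (WDs) and execute their tasks. Its main cost is
radiated energy, of which the WDs capture very little. The loss is worst for
a WD far from every AP, which harvests less and also pays more to offload.

He \emph{et al.}~\cite{he} address this double near-far effect with several
APs, only one of which broadcasts energy in a slot. Their Lyapunov algorithm
selects that AP from the current channels and queues. In simulations with
free-space path loss, Rayleigh fading and randomly located WDs, they find that
remote WDs account for most of the energy. They therefore recommend placing
the APs so that the largest distance to the nearest AP is as small as possible.

This leaves two questions. The guarantee in \cite{he} is relative to an
optimal energy whose value is not determined, so how much energy does such a
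network need? And is the recommended placement the right one? The questions
are coupled. A broadcast can be timed to reach a chosen WD on a fading peak,
but all other WDs overhear it. Thus the best schedule in one region depends on
the APs and schedules everywhere else.

In this paper, we answer both questions to leading order for networks with
$M\to\infty$ APs and proportionally many uniformly located WDs. We keep the
downlink model of \cite{he}. We summarize the computation side by a demand
$\psi(d)$ that is nondecreasing in the distance $d$ to the nearest AP, and we
require only a long-run energy balance. The peak energy per slot is
$P=M^{\gamma+o(1)}$ and is at least of order $M$. Under these assumptions, the
paper makes four contributions.
\begin{itemize}
\item We show that AP selection acts like beamforming under an entropy budget.
For any finite network this gives a convex lower bound on the energy. The
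bound is tight within a factor $1+O(b^{-1}\log b)$ if its minimizer has total
duty cycle at most $1/4$ and gives each AP a duty cycle at most $e^{-b}$,
$b\ge10$ (Corollary~\ref{cor:program}).
\item For every path-loss exponent $\alpha>2$, we find the minimum energy over
all placements and policies, and show that the hexagonal grid attains it. The
number $N$ of WDs may be as large as $o(M\log M)$ (Theorem~\ref{thm:steep}).
\item Our main result solves the free-space case $\alpha=2$ for every
nondecreasing demand and every limit of $N/M$ in $(0,\infty)$
(Theorem~\ref{thm:free}). We identify a family of linear inequalities between
radiated and overheard energy that every placement obeys. We then show that
these are the only restrictions, by constructing nested deployments.
\item For $\alpha=2$, one hexagonal grid is optimal whenever
$\psi(\rho^{-1/2})$ is convex in $\rho$ (Theorem~\ref{thm:hex}). With partial
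offloading and many WDs per AP, it can be strictly better to move nearly all
APs into a quarter of the area (Corollary~\ref{cor:split}). For demands with
positive slope, the saving from channel knowledge on the grid decays as the
inverse cube root of the limiting ratio $N/M$ (Corollary~\ref{cor:cube}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model}
sets up the problem. Section~\ref{sec:selection} treats AP selection in a fixed
network. Section~\ref{sec:placement} determines the minimum energy,
Section~\ref{sec:impact} draws the consequences for deployment, and
Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
Lyapunov optimization \cite{neely} is the usual tool for online WPMEC
scheduling, and \cite{he} applies it to multiple APs. Scheduling on fading
peaks goes back to multiuser diversity \cite{knopp,viswanath}. Xia and
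A\"issa~\cite{xia} showed that it gives a logarithmic efficiency gain in power
transfer from one transmitter. The logarithmic selection gain used below is
that same effect.

Placement has mostly been studied for fixed or averaged channels. The authors
of \cite{provision} bound the approximation ratio of a triangular deployment.
Bi and Zhang~\cite{bi} give placement algorithms for WDs that transmit to their
nearest AP, and we adopt this association rule. Deployments in a disc and in a
room are optimized in \cite{rosabal} and \cite{mayer}.

Without fading, and with equal powers and constant demand, placement is the
Riesz polarization problem. For $\alpha=2$, Borodachov and
Bosuwan~\cite{bosuwan} found its leading term, which contains the logarithmic
overhearing gain used below. For $\alpha>2$, hexagonal optimality was
conjectured in \cite{bhrs}. The Gaussian analogue was proved among lattices in
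\cite{bfs}. Our problem includes channel-aware scheduling, and our results do
not imply that conjecture.

Several of our tools are known. Bounding a selection gain by an entropy is
standard; see \cite{russo}. The comparison between the Cram\'er transform and
the tail of a log-concave law, which we use in Theorem~\ref{thm:inner}, is of
the kind studied in \cite{brazitikos}. Hexagons enter through Fejes T\'oth's
theorem on sums of moments \cite{fejestoth,gruber}. Lemma~\ref{lem:kernel} uses
a case of Kaluza's sign rule \cite{kaluza}. Lemmas~\ref{lem:kernel} and
\ref{lem:tree} were suggested by the link between potential kernels and nested
partitions \cite{dellacherie}. To our knowledge, the joint optimum over
scheduling and placement has not been determined before.

\section{System Model and Problem Formulation}\label{sec:model}
Table~\ref{tab:notation} lists the main symbols. Logarithms are natural, and
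$z_+=\max\{z,0\}$.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.15}
\caption{Main Symbols}\label{tab:notation}
\centering
\begin{tabular}{ll}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline
$M,\ N$ & Numbers of APs and WDs\\
$P$ & Largest energy radiated in one slot\\
$\nu,\ \gamma$ & Limits of $N/M$ and $\log P/\log M$\\
$g_{ij},\ \xi_{ij}(t)$ & Path gain and fading from AP $j$ to WD $i$\\
$d_i,\ \psi_i$ & Distance to the nearest AP, and demand\\
$p_j,\ G_{ij}$ & Mean energy of AP $j$, and selection gain\\
$Z,\ R$ & Random distance in a unit hexagon, and its maximum\\
$\rho,\ u,\ x$ & Local AP density, overheard and radiated energy\\
\hline
\end{tabular}
\end{table}

\subsection{Network Model}
We choose the unit of length so that the region is $\Omega=[0,L]^2$ with
$L=\sqrt M$. A \emph{placement} consists of at most $M$ AP positions
$a_j\in\Omega$. After it is fixed, the WD positions $y_1,\dots,y_N$ are drawn
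independently and uniformly from $\Omega$. Let $d_i=\min_j|y_i-a_j|$, and let
$\mathcal N_j$ be the set of WDs whose nearest AP is $j$.

\subsection{Wireless Power Transfer Model}
The channel gain from AP $j$ to WD $i$ in slot $t$ is $g_{ij}\xi_{ij}(t)$.
Here $g_{ij}=|y_i-a_j|^{-\alpha}$ with $\alpha\ge2$, and the $\xi_{ij}(t)$ are
independent exponential variables of mean one. A policy sees the positions and
the fading, and chooses radiated energies $E_j(t)\in[0,P]$, at most one of
which is positive. WD $i$ harvests $\sum_j g_{ij}\xi_{ij}(t)E_j(t)$. The
conversion efficiency is absorbed in the units.

\subsection{Computation Model}
WD $i$ needs mean energy $\psi_i=\psi(d_i)$ per slot. The function
$\psi:[0,\infty)\to[0,\infty)$ is nondecreasing and is positive for $d>0$.

For example, let tasks arrive at rate $\lambda$. Suppose that computing at rate
$z$ costs $\kappa z^3$, and that offloading at rate $z$ to the nearest AP costs
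$C(z)d^\alpha$, with $C$ convex and increasing. By Jensen's inequality, the
least mean energy that keeps up with the arrivals is
\begin{equation}
\psi(d)=\min_{0\le z\le\lambda}\left\{\kappa(\lambda-z)^3+C(z)d^\alpha\right\}.
\label{eq:demand}
\end{equation}
Pure local computing gives a constant $\psi$, and pure offloading gives a
multiple of $d^\alpha$. This is simpler than the uplink of \cite{he}: each WD
has its own sub-band, separate from the charging band. We also do not count
the energy of the edge servers.

\subsection{Problem Formulation}
For given positions, let $W^*$ be the infimum over policies of the cost
\begin{equation*}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\sum_j\E E_j(t)
\end{equation*}
subject to
\begin{equation}
\liminf_{T\to\infty}\frac1T\sum_{t<T}\sum_j g_{ij}\E[\xi_{ij}(t)E_j(t)]
\ge\psi_i,\quad\forall i.
\label{eq:balance}
\end{equation}
A policy that satisfies \eqref{eq:balance} is \emph{feasible}. This balance is
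necessary whatever the battery sizes and delays are, so our lower bounds hold
for all of them. Our upper bounds concern \eqref{eq:balance} only.

In all asymptotic statements, $\alpha$ and $\psi$ are fixed, $M\to\infty$, and
\begin{equation}
\liminf \frac PM>0,\qquad \frac{\log P}{\log M}\to\gamma\in[1,\infty).
\label{eq:scaling}
\end{equation}
The peak energy has to grow because one AP at a time carries the whole network.
In our units, a fixed room with fixed peak power and constant demand has
$P\propto M^{\alpha/2}$, which satisfies \eqref{eq:scaling}.

We write \emph{w.h.p.} for ``with probability tending to one over the WD
positions.'' We say that \emph{the minimum energy is asymptotic to $w_M$} if,
for every $\epsilon>0$, every sequence of placements has
$W^*\ge(1-\epsilon)w_M$ w.h.p., and some sequence has $W^*\le(1+\epsilon)w_M$
w.h.p.

\section{Online AP Selection in a Fixed Network}\label{sec:selection}
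We describe a policy by the mean energy $p_j$ of each AP and the mean fading
$G_{ij}$ that WD $i$ sees when AP $j$ broadcasts. Define
\begin{equation*}
I(G)=G-1-\log G=\max_{0\le s<1}\{sG+\log(1-s)\}
\end{equation*}
for $G\ge1$. Theorems~\ref{thm:outer} and \ref{thm:inner} and
Corollary~\ref{cor:program} hold for arbitrary gains $g_{ij}$ and demands
$\psi_i$.

\subsection{A Necessary Condition}
\begin{theorem}\label{thm:outer}
If a feasible policy has cost $W$, then there are $p_j\ge0$ and $G_{ij}\ge1$
with $\sum_jp_j\le W$ and
\begin{align}
\sum_j p_jg_{ij}G_{ij}&\ge\psi_i,&&\forall i,\label{eq:cover}\\
\sum_i I(G_{ij})&\le\log(P/p_j),&&\forall j\text{ with }p_j>0.
\label{eq:entropy}
\end{align}
\end{theorem}
\begin{IEEEproof}
For a horizon $T$, let $p_j$ and $e_{ij}$ be the time averages of $\E E_j(t)$
and $\E[\xi_{ij}(t)E_j(t)]$. If $p_j>0$, choose $t<T$ uniformly and reweight the
probability measure by the density $E_j(t)/p_j\le P/p_j$. For $s_i\in[0,1)$,
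Jensen's inequality under the new measure gives
\begin{equation*}
\exp\Big(\sum_i s_ie_{ij}/p_j\Big)\le\frac P{p_j}\prod_i\frac1{1-s_i}.
\end{equation*}
Hence
\begin{equation*}
\sum_i s_ie_{ij}+p_j\sum_i\log(1-s_i)\le p_j\log(P/p_j).
\end{equation*}
All the averages lie in $[0,P]$, so they converge along a subsequence of
horizons. The last inequality passes to the limit, where it shows that
$e_{ij}=0$ if $p_j=0$. For $p_j>0$, take $G_{ij}=\max\{1,e_{ij}/p_j\}$ and
$s_i=1-1/G_{ij}$. This gives \eqref{eq:entropy}, and \eqref{eq:balance} gives
\eqref{eq:cover}.
\end{IEEEproof}

We will use \eqref{eq:entropy} in the following form. For
$0\le s\le1-\epsilon$,
\begin{equation*}
s(G-1)\le I(G)-s-\log(1-s)\le I(G)+s^2/\epsilon.
\end{equation*}
Therefore, if $\theta>0$ and $0\le\theta s_i\le1-\epsilon$ for all $i$, then
\begin{equation}
\sum_i s_i(G_{ij}-1)\le\frac1\theta\log\frac P{p_j}
+\frac\theta\epsilon\sum_i s_i^2.
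\label{eq:dual}
\end{equation}
Also, $p\log(p_0/p)\le p_0$ with $p_0=1/\log M$ gives
\begin{equation}
p_j\log(P/p_j)\le p_j\log(P\log M)+1/\log M.
\label{eq:linear}
\end{equation}

\subsection{Algorithm Design}
A bidding policy nearly attains \eqref{eq:entropy}. In each slot, AP $j$ looks
only at its own fading vector and bids with overall probability
\begin{equation*}
q_j=\frac{p_j}{P-\sum_{k<j}p_k}.
\end{equation*}
The bidder of lowest index radiates energy $P$. By induction on $j$, AP $j$
wins with probability $p_j/P$. The bids are independent, so the fading of AP
$j$ has the same law given a win as given a bid. It remains to choose the
bidding rules.

\begin{theorem}\label{thm:inner}
Let $p_j\ge0$ and $G_{ij}\ge1$ satisfy \eqref{eq:cover}, with
$W=\sum_jp_j<P$. Suppose that, whenever $p_j>0$,
\begin{equation*}
b_j:=\log\frac{P-W}{p_j}>1\quad\text{and}\quad\sum_iI(G_{ij})\le I(b_j).
\end{equation*}
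Then some bidding policy is feasible and has cost $W$.
\end{theorem}
\begin{IEEEproof}
Fix $j$ with $p_j>0$, and let $b=\log(1/q_j)\ge b_j$. Consider all randomized
rules that bid with probability $e^{-b}$. Their mean fading vectors, given a
bid, form a compact convex set. We need a point of this set that dominates
$(G_{ij})_i$.

Suppose there is none. By separation, there is a nonzero $w\ge0$ such that
$\sum_iw_iG_{ij}$ exceeds the conditional mean of $Y=\sum_iw_i\xi_{ij}$ under
every rule. Define $\zeta$ by $\Pr(Y>\zeta)=e^{-b}$. The rule that bids when
$Y>\zeta$ shows that $\sum_iw_iG_{ij}>\zeta$.

A sum of independent exponential variables has a log-concave density, and
hence a log-concave tail. The tangent at $\zeta$ gives an $h>0$ with
$\Pr(Y>y)\le e^{-b-h(y-\zeta)}$ for all $y$. Thus $Y$ is stochastically at most
$\zeta+(\xi-b)/h$, where $\xi$ is exponential with mean one. For
$\theta=h(1-1/b)$ we obtain
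\begin{equation*}
\log\E e^{\theta Y}\le\theta\zeta-(b-1)+\log b=\theta\zeta-I(b).
\end{equation*}
In particular $\theta w_i<1$ for all $i$, and
\begin{equation*}
\sum_iI(G_{ij})\ge\theta\sum_iw_iG_{ij}-\log\E e^{\theta Y}>I(b)\ge I(b_j).
\end{equation*}
This contradicts the hypothesis.
\end{IEEEproof}

\subsection{Performance Analysis}
Let $W_0$ be the minimum of $\sum_jp_j$ subject to \eqref{eq:cover} and
\eqref{eq:entropy}. After \eqref{eq:entropy} is multiplied by $p_j$, this is a
convex program in the variables $p_j$ and $p_jG_{ij}$.

\begin{corollary}\label{cor:program}
We always have $W^*\ge W_0$. If $W_0\le P/4$ and a minimizer has
$\max_jp_j\le Pe^{-b}$ with $b\ge10$, then
\begin{equation*}
W^*\le\frac{b}{I(b-\log4)}\,W_0=\Big(1+O\Big(\frac{\log b}b\Big)\Big)W_0.
\end{equation*}
\end{corollary}
\begin{IEEEproof}
The first claim is Theorem~\ref{thm:outer}. The factor $k=b/I(b-\log4)$ is
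decreasing in $b$ and lies in $[1,2]$ for $b\ge10$. Replace $p_j$ by $kp_j$ and
$G_{ij}$ by $1+(G_{ij}-1)/k$. This preserves \eqref{eq:cover}. By convexity,
the new value of $\sum_iI(G_{ij})$ is at most
\begin{equation*}
k^{-1}\log(P/p_j)\le I\big(\log(P/p_j)-\log4\big).
\end{equation*}
The new $b_j$ is at least $\log(P/p_j)-\log4$, so Theorem~\ref{thm:inner}
applies.
\end{IEEEproof}

Call $U_i=\sum_jp_jg_{ij}$ the \emph{background} of WD $i$. It is what the WD
would harvest if the broadcasts ignored the fading. In our constructions, the
nearest AP makes up the rest of the demand by selection.

\begin{lemma}\label{lem:topup}
Fix $\epsilon>0$ and let $M$ be large. Suppose that $\sum_jp_j\le P/2$,
$\max_jp_j\le\log^3M$, and
\begin{equation*}
p_j\log P\ge(1+\epsilon)\sum_{i\in\mathcal N_j}d_i^\alpha(\psi_i-U_i)_+,
\quad\forall j.
\end{equation*}
Then $W^*\le\sum_jp_j$.
\end{lemma}
\begin{IEEEproof}
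Put $G_{ij}=1+d_i^\alpha(\psi_i-U_i)_+/p_j$ if $i\in\mathcal N_j$ and $p_j>0$,
and $G_{ij}=1$ otherwise. Then \eqref{eq:cover} holds. Since $I(G)\le G-1$, we
have $\sum_iI(G_{ij})\le(1+\epsilon)^{-1}\log P$. Since
$b_j\ge\log(P/(2\log^3M))$, we have $I(b_j)\ge(1-o(1))\log P$. Now apply
Theorem~\ref{thm:inner}.
\end{IEEEproof}

\section{Minimum Energy and Optimal Placement}\label{sec:placement}
Let $Z$ be the distance from the center of a regular hexagon of area one to a
uniform point in it. Its largest value is $R=(2/(3\sqrt3))^{1/2}$. The
\emph{hexagonal grid} is the placement formed by the points in $\Omega$ of a
triangular lattice. Its density is $1-o(1)$, chosen so that there are at most
$M$ points. This grid asymptotically minimizes the largest distance to an AP
\cite{kershner}, so it represents the rule of \cite{he}.

We use the following theorem of Fejes T\'oth \cite{fejestoth,gruber}. If $Q$ is
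a square of area $|Q|$, $a_1,\dots,a_n$ are points, $\rho=n/|Q|$, and $\varphi$
is nondecreasing, then
\begin{equation}
\int_Q\varphi\big(\min_j|y-a_j|\big)\,dy\ge|Q|\,\E\varphi(Z/\sqrt\rho).
\label{eq:moment}
\end{equation}

We also use a bound on crowding. Let $N=o(M\log M)$ and fix $\eta>0$. A given
unit square contains more than $\eta\log M$ WDs with probability at most
$(eN/(\eta M\log M))^{\eta\log M}=o(1/M)$. Hence, w.h.p.,
\begin{equation}
\text{every unit square contains $o(\log M)$ WDs.}
\label{eq:crowd}
\end{equation}

\subsection{Path Loss Steeper Than Free Space}
\begin{theorem}\label{thm:steep}
Assume \eqref{eq:scaling}, $\alpha>2$, $\liminf N/M>0$ and $N=o(M\log M)$. Then
the minimum energy is asymptotic to
\begin{equation*}
\frac{N}{\log P}\,\E[Z^\alpha\psi(Z)],
\end{equation*}
and the hexagonal grid attains it.
\end{theorem}
\begin{IEEEproof}
For any placement, put $w_i=\min\{d_i,R\}^\alpha$. Apply \eqref{eq:moment} in
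$\Omega$ to $\varphi(r)=\min\{r,R\}^\alpha\psi(\min\{r,R\})$. This function is
bounded, so Chebyshev's inequality gives, w.h.p.,
\begin{equation*}
\sum_iw_i\psi_i\ge\sum_i\varphi(d_i)\ge(1-o(1))N\,\E[Z^\alpha\psi(Z)].
\end{equation*}
Let $s_{ij}=w_ig_{ij}\le\min\{1,R^\alpha g_{ij}\}$. Since $\alpha>2$,
\eqref{eq:crowd} gives $\sum_is_{ij}^2\le\sum_is_{ij}=o(\log M)$ uniformly in
$j$. Multiply \eqref{eq:cover} by $w_i$ and sum over $i$. Then use
\eqref{eq:dual} with $\theta=1-\epsilon$, followed by \eqref{eq:linear}. For
every feasible policy of cost $W$, this yields
\begin{equation*}
\sum_iw_i\psi_i\le\frac{1+o(1)}{1-\epsilon}\,W\log P+O(M/\log M).
\end{equation*}
The lower bound follows.

On the hexagonal grid, take
\begin{equation*}
p_j=\frac{1+\epsilon}{\log P}\sum_{i\in\mathcal N_j}d_i^\alpha\psi_i.
\end{equation*}
The $d_i$ are bounded, so $\sum_jp_j=o(M)$, and \eqref{eq:crowd} bounds each
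$p_j$. Thus Lemma~\ref{lem:topup} applies. All but $o(M)$ Voronoi cells are
regular hexagons of area $1+o(1)$, and the law of large numbers gives the upper
bound.
\end{IEEEproof}

The threshold $M\log M$ has the right order. Constant energies $p_j$ on the
grid serve any number of WDs at cost $O(M)$, provided that $P$ exceeds this
cost. The formula must then fail once $N$ is a large multiple of $M\log M$.

\subsection{Free-Space Path Loss}
For the rest of the paper, $\alpha=2$ and $N/M\to\nu\in(0,\infty)$. The
background now matters. Radiating $x/(\pi\log M)$ per unit area throughout
$\Omega$ produces a background close to $x$, and every scale of distance
between $1$ and $L$ contributes equally to it. Define
\begin{align*}
\varphi_u(r)&=r^2(\psi(r)-u)_+,\\
f(\rho,u)&=\frac{\pi\nu}\gamma\,\E\varphi_u(Z/\sqrt\rho).
\end{align*}
In the same units as $x$, the quantity $f(\rho,u)$ is the energy that a
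hexagonal grid of density $\rho$ radiates in order to top up a background $u$.

A \emph{mixture} is a random triple $(\rho,u,x)$ with finitely many values,
where $\rho>0$ and $u,x\ge0$. Its probabilities represent area fractions. It is
\emph{admissible} if
\begin{align}
x&\ge f(\rho,u),\label{eq:adm1}\\
\E\big[(x-u)\mathbf 1\{u>s\}\big]&\ge0,\quad\forall s\in\mathbb R.
\label{eq:adm2}
\end{align}
Condition \eqref{eq:adm2} says that the region where the background exceeds a
given level is a net exporter of energy. Let
\begin{equation*}
\Phi(\bar\rho)=\inf\{\E x:\ (\rho,u,x)\text{ admissible},\ \E\rho\le\bar\rho\}.
\end{equation*}
This is a linear program in the law of the mixture.

\begin{theorem}\label{thm:free}
Assume \eqref{eq:scaling}, $\alpha=2$ and $N/M\to\nu\in(0,\infty)$. Then the
minimum energy is asymptotic to
\begin{equation*}
\Phi(1)\,\frac{M}{\pi\log M}.
\end{equation*}
It is approached by placements that consist of nested stripes, each filled with
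a triangular lattice.
\end{theorem}

The proof occupies the next two subsections. We first record three facts.

\emph{(F1) The function $f$ is nonincreasing and convex in each variable
separately.} Only convexity in $\rho$ needs an argument. Let $J(A)$ be the
integral of $\varphi_u(|y|)$ over the centered regular hexagon of area $A$. Its
derivative is a fixed weighted average of $\varphi_u$ over the expanding
boundary, so $J$ is convex. Hence $\rho J(1/\rho)$ is convex, and $f$ is a
multiple of it.

\emph{(F2) The function $\Phi$ is finite and continuous on $(0,\infty)$, and
$0<\Phi(1)\le\psi(R)$.} The constant mixture with $\rho=\bar\rho$ and
$u=x=\psi(R/\sqrt{\bar\rho})$ is admissible. Admissible laws form a convex set,
so $\Phi$ is convex and hence continuous. If $\E\rho\le1$, then $\rho\le2$ with
probability at least $1/2$. Since \eqref{eq:adm2} gives $\E x\ge\E u$, we get
$2\E x\ge\frac12\inf_u\{u+f(2,u)\}>0$.

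\emph{(F3) Without changing $\E\rho$ or $\E x$, we may assume that
$\E u=\E x$ and that distinct atoms have distinct values of $u$.} First replace
$u$ by $\max\{u,s_0\}$, with $s_0$ chosen to make the means equal. This leaves
\eqref{eq:adm2} unchanged for $s\ge s_0$ and makes it an equality for $s<s_0$.
Then merge atoms with the same $u$ by averaging their $\rho$ and $x$. Both
steps preserve \eqref{eq:adm1} by (F1).

\subsection{Lower Bound for All Placements}
The source of \eqref{eq:adm2} is that the inverse-square law is nearly
dominated by an averaging kernel that obeys a maximum principle.

\begin{lemma}\label{lem:kernel}
For every $\epsilon>0$ there is a $k_0$ such that, for all large $n$, some
symmetric stochastic matrix $K$ indexed by $\{1,\dots,n\}^2$ has the following
properties.
\begin{enumerate}
\item If $|Q-Q'|\ge k_0$, then
\begin{equation*}
K(Q,Q')\ge\frac{1-\epsilon}{2\pi|Q-Q'|^2\log n}.
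\end{equation*}
\item If $u=Kx$, then $\sum_{Q:u_Q>s}(x_Q-u_Q)\ge0$ for every real $s$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $S$ be the transition matrix of the simple random walk on the $n\times n$
torus that stays put with probability $1/2$. Put
\begin{equation*}
A(z)=\sum_{m\ge0}\frac{z^m}{m+1}=-\frac{\log(1-z)}z.
\end{equation*}
Let $r=1-1/(n^2\log n)$ and $K=A(rS)/A(r)$. Note that $A(r)\sim2\log n$.

Write $k=|Q-Q'|\le2n$. The transition probabilities on the torus dominate those
on $\mathbb Z^2$. By the local limit theorem \cite{lawler},
\begin{equation*}
S^m(Q,Q')\ge\frac2{\pi m}e^{-2k^2/m}-o(1/m),
\end{equation*}
uniformly in $Q$, $Q'$ and $n$. Keep only the terms with $k^2/B\le m\le Bk^2$,
where $B$ is a large constant. For these terms $r^m\to1$ uniformly as
$n\to\infty$. They contribute to $A(rS)(Q,Q')$ at least
\begin{equation*}
\frac1{k^2}\Big(\int_{1/B}^B\frac2{\pi z^2}e^{-2/z}\,dz-o(1)\Big)
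\end{equation*}
as $k\to\infty$. The integral tends to $1/\pi$ as $B\to\infty$, which proves
the first property.

For the second property, the binomial series gives
\begin{equation*}
\frac1{A(z)}=\int_0^1(1-z)^s\,ds=1-\sum_{m\ge1}\beta_mz^m,\qquad\beta_m\ge0.
\end{equation*}
Applying this at $rS$ and at $r$, we obtain
\begin{equation*}
x-u=A(r)\sum_{m\ge1}\beta_mr^m(u-S^mu).
\end{equation*}
By the symmetry of $S^m$, the sum of $u-S^mu$ over $\{Q:u_Q>s\}$ equals
\begin{equation*}
\sum_{u_Q>s\ge u_{Q'}}S^m(Q,Q')(u_Q-u_{Q'}),
\end{equation*}
which is nonnegative.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:free}]
Consider any placement and any feasible policy of cost $W$, and put
$\bar x=\pi W\log M/M$. By (F2) we may assume $\bar x\le\psi(R)+1$, so
$W=o(M)$. We will build an admissible mixture whose cost is at most slightly
above $\bar x$.

Fix $D\ge2$, a small $\epsilon>0$, and a large multiple $\ell\ge D^2$ of $D$.
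Rescale $D$ and $\ell$ by a factor $1+o(1)$ so that $n=L/\ell$ is an integer.
Constants in $O(\cdot)$ may depend on $D,\nu,\gamma,\psi$, but not on $\ell$ or
$\epsilon$. Terms $o(\cdot)$ refer to $M\to\infty$ with all of these fixed.

\textbf{Step 1: Cells.} Tile $\Omega$ by squares of side $D$ and add a silent
AP at the center of each. Demands can only decrease, so the policy stays
feasible, and now $d_i\le D$ for all $i$. Take $p_j$ and $G_{ij}$ from
Theorem~\ref{thm:outer}.

Divide $\Omega$ into $n^2$ cells $Q$ of side $\ell$, indexed by
$\{1,\dots,n\}^2$. Let $\rho_Q\ge D^{-2}$ be the AP density in $Q$, and set
\begin{equation*}
x_Q=\frac{\pi\log M}{\ell^2}\sum_{j:a_j\in Q}p_j,\qquad u=Kx.
\end{equation*}
The averages of $x_Q$ and $u_Q$ over the cells are equal and are at most
$\bar x$. The average of $\rho_Q$ is at most $1+D^{-2}$. Moreover,
$f_Q:=f(\rho_Q,u_Q)=O(1)$.

\textbf{Step 2: The demand of a cell.} Let $Q^\circ$ be the set of points of
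$Q$ at distance at least $\sqrt\ell$ from its boundary. Every point of $Q$ is
within distance $D$ of an AP in $Q$. For points of $Q^\circ$, the nearest AP
therefore lies in $Q$. The frame $Q\setminus Q^\circ$ has area at most
$4\ell^{3/2}$. So \eqref{eq:moment} gives, for each fixed $v\ge0$ and large $M$,
\begin{equation*}
\E\sum_{y_i\in Q^\circ}\varphi_v(d_i)\ge
\frac{\gamma\ell^2}\pi f(\rho_Q,v)-O(\ell^{3/2}).
\end{equation*}
The sum on the left is $\int_v^\infty Y_Q(s)\,ds$, where
$Y_Q(s)=\sum_{y_i\in Q^\circ}d_i^2\mathbf 1\{\psi_i>s\}$. This variable has
standard deviation $O(\ell)$ and vanishes for $s\ge\psi(D)$. Thus the deviation
of the sum from its mean is bounded, for all $v$ at once, by
$\int_0^{\psi(D)}|Y_Q-\E Y_Q|\,ds$, which has mean $O(\ell)$. Taking $v=u_Q$,
\begin{equation}
\sum_{y_i\in Q^\circ}\varphi_{u_Q}(d_i)\ge\frac{\gamma\ell^2}\pi f_Q-\Delta_Q.
\label{eq:celldemand}
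\end{equation}
Here $\Delta_Q\ge0$ does not depend on the policy, and
$\E\Delta_Q=O(\ell^{3/2})$.

\textbf{Step 3: The supply.} Call a cell \emph{crowded} if it contains more
than $2\nu\ell^2$ WDs. By Chebyshev's inequality, this has probability
$O(\ell^{-2})$. Let $\mathcal B$ be the set of uncrowded cells with $f_Q>x_Q$.
Write $Q(i)$ for the cell of WD $i$, and let
\begin{equation*}
\mathcal S=\{i:\ Q(i)\in\mathcal B,\ y_i\in Q(i)^\circ,\ \psi_i>u_{Q(i)}\}.
\end{equation*}
With $s_{ij}=d_i^2g_{ij}\le\min\{1,D^2g_{ij}\}$, inequality \eqref{eq:cover}
gives
\begin{equation}
\sum_{i\in\mathcal S}d_i^2\psi_i\le\sum_jp_j\sum_{i\in\mathcal S}s_{ij}
+\sum_jp_j\sum_{i\in\mathcal S}s_{ij}(G_{ij}-1).
\label{eq:supply}
\end{equation}

Consider the first term on the right. Suppose that AP $j$ lies in a cell $Q'$
with $|Q(i)-Q'|\ge k_0$, where $k_0$ is enlarged if necessary. Since
$2\log n\sim\log M$, Lemma~\ref{lem:kernel} gives
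\begin{equation*}
g_{ij}\le(1+O(\epsilon))\,\frac{\pi\log M}{\ell^2}\,K(Q(i),Q').
\end{equation*}
Each AP is in a bounded number of the remaining pairs $(i,j)$, so those pairs
contribute a constant times $W$, which is $o(M)$. Also
$\sum_{i\in\mathcal S}d_i^2u_{Q(i)}\le2\nu D^2M\bar x$. The first term is
therefore at most
\begin{equation}
\sum_{i\in\mathcal S}d_i^2u_{Q(i)}+O(\epsilon)M+o(M).
\label{eq:first}
\end{equation}

For the second term we use \eqref{eq:dual}. If AP $j$ lies in a cell of
$\mathcal B$, take $\theta=1-\epsilon$. Otherwise it is at distance at least
$\sqrt\ell$ from every WD in $\mathcal S$. Then $s_{ij}\le D^2/\ell$, and we take
$\theta=\ell/(2D^2)$. In both cases $\sum_{i\in\mathcal S}s_{ij}^2$ is bounded
independently of $j$ and $M$, so the last term of \eqref{eq:dual} contributes
$o(M)$ in total. By \eqref{eq:linear}, the second term is at most
\begin{equation}
\frac{\gamma\ell^2}\pi\sum_{Q\in\mathcal B}x_Q+O(\epsilon+\ell^{-1})M+o(M).
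\label{eq:second}
\end{equation}

\textbf{Step 4: The mixture.} Summed over $Q\in\mathcal B$, the left side of
\eqref{eq:celldemand} is $\sum_{i\in\mathcal S}d_i^2(\psi_i-u_{Q(i)})$. Combine
\eqref{eq:celldemand}--\eqref{eq:second}, and use $f_Q=O(1)$ on the crowded
cells. This gives
\begin{equation*}
\frac1{n^2}\sum_Q(f_Q-x_Q)_+\le O(\epsilon+\ell^{-1})+o(1)+\Delta,
\end{equation*}
where $\Delta\ge0$ does not depend on the policy and
$\E\Delta=O(\ell^{-1/2})$.

For a uniformly chosen cell $Q$, the triple $(\rho_Q,u_Q,\max\{x_Q,f_Q\})$
satisfies \eqref{eq:adm1}. It satisfies \eqref{eq:adm2} by
Lemma~\ref{lem:kernel}. Consequently,
\begin{equation*}
\Phi(1+D^{-2})\le\bar x+O(\epsilon+\ell^{-1})+o(1)+\Delta.
\end{equation*}
Given $\eta>0$, use (F2) to choose $D$ with $\Phi(1+D^{-2})>\Phi(1)-\eta$. Then
take $\epsilon$ small and $\ell$ large. For large $M$, a feasible policy with
$\bar x<\Phi(1)-3\eta$ can exist only if $\Delta>\eta$. This has probability
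$O(\ell^{-1/2})/\eta$. Since $\ell$ can be arbitrarily large, the lower bound
follows.
\end{IEEEproof}

\subsection{Placement Design}
We now realize every admissible mixture. By (F3), its atoms can be written as
$(\rho_k,u_k,x_k)$ with probabilities $\omega_k$, where $u_1<u_2<\cdots$ and
\begin{equation}
\sum_k\omega_k(x_k-u_k)=0,\qquad
\sum_{k>m}\omega_k(x_k-u_k)\ge0\quad\forall m.
\label{eq:partial}
\end{equation}
We call the atoms \emph{phases}. A \emph{block} $B$ is an interval of phases,
and $\bar x_B$ is the $\omega$-weighted mean of $x_k$ over $B$. In the next
lemma, the time $\tau$ will stand for the distance $L^{1-\tau}$.

\begin{lemma}\label{lem:tree}
Assume \eqref{eq:partial}. Starting from one block, we can split blocks into
smaller ones at times in $[0,1)$ until only single phases remain, so that
\begin{equation}
\int_0^1\bar x_{B(k,\tau)}\,d\tau=u_k,\quad\forall k.
\label{eq:tree}
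\end{equation}
Here $B(k,\tau)$ is the block containing $k$ at time $\tau$. A block created by
a split is split again only at a strictly later time.
\end{lemma}
\begin{IEEEproof}
We use induction on the number of phases. With one phase, $x_1=u_1$ and no
split is needed. Otherwise, let $\bar u$ be the common mean of $u_k$ and $x_k$.
If the initial block is kept until time $\tau$, then \eqref{eq:tree} requires
phase $k$ to average
\begin{equation*}
u_k(\tau)=\bar u+\frac{u_k-\bar u}{1-\tau}
\end{equation*}
over the remaining time. These numbers increase with $k$ and have mean
$\bar u$.

For each gap $m$ between consecutive phases,
$\sum_{k>m}\omega_k(u_k-\bar u)>0$. Hence
$\sum_{k>m}\omega_k(x_k-u_k(\tau))$ is nonnegative at $\tau=0$ and decreases
continuously to $-\infty$ as $\tau\to1$. Let $\tau_0$ be the first time at which
one of these sums vanishes, and split at every gap where it does. Each new
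block satisfies \eqref{eq:partial} with $u_k(\tau_0)$ in place of $u_k$, and
with strict inequality at its internal gaps. Apply the induction hypothesis to
each block on the interval $[\tau_0,1]$. The strict inequalities make its first
split later than $\tau_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:free}]
By (F2), it suffices to approach the cost $\E x$ of an admissible mixture with
$\E\rho<1$.

\textbf{Step 1: Nested stripes.} Regard $\Omega$ as one vertical stripe, owned
by the initial block. Suppose that a block splits at time $\tau$. Cut each of
its stripes into equal vertical periods of width $(1+o(1))L^{1-\tau}$. Divide
each period among the new blocks in proportion to their probabilities. The
split times increase strictly and are less than one. Hence this is possible for
large $L$, and all widths tend to infinity.

Fill each final stripe of phase $k$ with a triangular lattice of density
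$\rho_k$. This uses $(\E\rho+o(1))M\le M$ APs. All Voronoi cells in $\Omega$
have bounded diameter. Those that are not regular hexagons inside a single
stripe have total area $o(M)$.

\textbf{Step 2: The mean background.} Let $x(y)=x_k$ on the stripes of phase
$k$, and let $x(y)=0$ outside $\Omega$. Let $X(y,r)$ be the mean of $x$ on the
circle of radius $r$ about $y$. Since $\log M=2\log L$,
\begin{equation}
\frac1{\pi\log M}\int_{1\le|y'-y|\le L}\frac{x(y')\,dy'}{|y'-y|^2}
=\int_0^1X(y,L^{1-\tau})\,d\tau.
\label{eq:scales}
\end{equation}
Let $y$ be uniform in $\Omega$ and let $k$ be its phase. Fix $\tau\in(0,1)$
that is not a split time, and write $B=B(k,\tau)$. The stripes of $B$ are much
wider than $L^{1-\tau}$. So, with probability tending to one, the circle of
that radius lies inside one of them.

If $B$ is a single phase, then $x=\bar x_B$ on this circle. Otherwise $x$ has
mean $\bar x_B$ on every period of the stripe, and the periods have width
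$o(L^{1-\tau})$. The function $x$ is bounded, and the horizontal coordinate of
a uniform point on a circle has an integrable density. Hence
$X(y,L^{1-\tau})=\bar x_B+o(1)$ in both cases. By bounded convergence and
\eqref{eq:tree}, the quantity \eqref{eq:scales} is $u_k+o(1)$ in probability.

\textbf{Step 3: The actual background.} For an AP $j$ of phase $k$, put
\begin{equation*}
p_j^0=\sum_{i\in\mathcal N_j}\frac{\varphi_{u_k}(d_i)}{\gamma\log M}
+\frac{x_k-f(\rho_k,u_k)}{\pi\rho_k\log M},
\end{equation*}
which is nonnegative by \eqref{eq:adm1}. If its cell is a regular hexagon
inside the stripe, then $\E p_j^0=(x_k+o(1))/(\pi\rho_k\log M)$.

Let $U_i^0=\sum_jp_j^0g_{ij}$. To bound it from below, discard the APs within
distance one of $y_i$ and the summand due to WD $i$ itself. Given $y_i$, the
remainder is a constant plus a sum of independent terms. Its variance is
$O(\log^{-2}M)$, because $|y|^{-4}$ is integrable over $|y|\ge1$. Its mean is,
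up to $o(1)$, a Riemann sum for \eqref{eq:scales} with error $O(1/\log M)$,
apart from the irregular cells. These cells have area $o(M)$, so their
contribution is $o(1)$ on average over $y_i$.

Let $k(i)$ be the phase of the AP nearest to WD $i$. It equals the phase of
$y_i$ with probability $1-o(1)$. By Step 2 and boundedness,
\begin{equation}
\E\sum_i\big(u_{k(i)}-U_i^0\big)_+=o(M).
\label{eq:deficit}
\end{equation}

\textbf{Step 4: Feasibility.} Set
\begin{equation*}
p_j=(1+2\epsilon)\Big[p_j^0+\sum_{i\in\mathcal N_j}
\frac{d_i^2(u_{k(i)}-U_i^0)_+}{\gamma\log M}\Big].
\end{equation*}
The law of large numbers and \eqref{eq:deficit} give, w.h.p.,
\begin{equation*}
\sum_jp_j=(1+2\epsilon)(\E x+o(1))\frac{M}{\pi\log M}.
\end{equation*}
Each $p_j$ is bounded by \eqref{eq:crowd}. Since $U_i\ge U_i^0$,
\begin{equation*}
(\psi_i-U_i)_+\le(\psi_i-u_{k(i)})_++(u_{k(i)}-U_i^0)_+.
\end{equation*}
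Thus Lemma~\ref{lem:topup} applies and completes the proof.
\end{IEEEproof}

\section{Consequences for Free-Space Deployments}\label{sec:impact}
The hypotheses of Theorem~\ref{thm:free} hold throughout this section.

\subsection{Optimality of a Single Grid}
Let $\uh$ be the solution of the water-filling equation
\begin{equation}
u=\frac{\pi\nu}\gamma\,\E\big[Z^2(\psi(Z)-u)_+\big].
\label{eq:water}
\end{equation}
The right side is $f(1,u)$. It is continuous, nonincreasing, positive at zero
and zero at $\psi(R)$. So the solution is unique and lies in $(0,\psi(R))$.

\begin{theorem}\label{thm:hex}
On the hexagonal grid, $W^*\pi\log M/M\to\uh$ in probability. If
$\rho\mapsto\psi(\rho^{-1/2})$ is convex on $(0,\infty)$, then $\Phi(1)=\uh$, so
the grid is asymptotically optimal among all placements. This holds in
particular for $\psi(d)=c_0+c_1d^2$ with $c_0,c_1\ge0$, not both zero.
\end{theorem}
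\begin{IEEEproof}
The constant mixture $(1,\uh,\uh)$ is admissible, and the preceding
construction with a single stripe gives the upper bound on the grid. For the
lower bound, fix $\eta>0$. When $D$ and $\ell$ are large, the mixture built from
the grid in the lower-bound proof has $\rho\le1+\eta$ in every cell. By (F1),
Jensen's inequality and $\E u\le\E x$,
\begin{equation*}
\E x\ge f(1+\eta,\E u)\ge f(1+\eta,\E x).
\end{equation*}
So $\E x$ is at least the fixed point of $f(1+\eta,\cdot)$, which tends to
$\uh$ as $\eta\to0$.

Now assume the convexity condition. Let $\chi=\mathbf 1\{\psi(Z)>\uh\}$, and put
\begin{equation*}
m=\frac{\pi\nu}\gamma\E[Z^2\chi],\qquad
\Psi(\rho)=\frac{\E[Z^2\chi\,\psi(Z/\sqrt\rho)]}{\E[Z^2\chi]}.
\end{equation*}
Then $m>0$, and $\Psi$ is positive, nonincreasing and convex. Moreover,
\begin{equation*}
f(\rho,u)\ge\tilde f(\rho,u):=\frac m\rho\,(\Psi(\rho)-u)_+,
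\end{equation*}
with equality at $(1,\uh)$. A product of nonnegative, nonincreasing convex
functions is convex. Hence $\tilde f$ is convex in $\rho$. For the same reason,
the fixed point $m\Psi(\rho)/(m+\rho)$ of $\tilde f(\rho,\cdot)$ is convex in
$\rho$. It decreases strictly from $\Psi(0+)$ to zero. Let $\tilde\rho(u)$ be
its inverse, extended by zero for $u\ge\Psi(0+)$. Then $\tilde\rho$ is convex,
and $\tilde\rho(u)>1$ for $u<\uh$.

For $0<u<\Psi(0+)$, the right derivative of $\tilde f(\cdot,u)$ at
$\tilde\rho(u)$ is $-1/\mu(u)$, where
\begin{equation*}
\mu(u)=\frac{\tilde\rho(u)}{u+m|\Psi'_+(\tilde\rho(u))|}.
\end{equation*}
Put $\mu(u)=0$ for $u\ge\Psi(0+)$. The function $\mu$ is nonincreasing. By the
tangent inequality, every triple with $u>0$ and $x\ge f(\rho,u)$ satisfies
\begin{equation}
\rho\ge\tilde\rho(u)-\mu(u)(x-u).
\label{eq:tangent}
\end{equation}

Take an admissible mixture with $\E\rho\le1$ and $\E u=\E x$. Adding an
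arbitrarily small constant to both $u$ and $x$, we may assume $u>0$. On the
finite range of $u$, the function $\mu$ is a constant minus a nonnegative
combination of the indicators $\mathbf 1\{u>s\}$. Thus \eqref{eq:adm2} gives
$\E[\mu(u)(x-u)]\le0$. By \eqref{eq:tangent} and Jensen's inequality,
$1\ge\E\rho\ge\tilde\rho(\E u)$. Therefore $\E x=\E u\ge\uh$.
\end{IEEEproof}

Equation \eqref{eq:water} makes precise the observation in \cite{he} that
remote WDs determine the energy. WDs with demand below $\uh$ live on the
background and cost nothing to leading order. Every other WD contributes its
excess demand, weighted by its path loss.

\subsection{Impact of Partial Offloading}
Let the offloading cost $C$ in \eqref{eq:demand} be linear. Equating the
marginal energies of computing and offloading, as in \cite{he}, shows that a WD
computes the fraction $v=\min\{1,d/d_c\}$ of its tasks locally, for some
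distance $d_c$. Substitution gives
\begin{equation}
\psi(d)=\kappa\lambda^3(3v^2-2v^3).
\label{eq:hybrid}
\end{equation}

\begin{corollary}\label{cor:split}
For the demand \eqref{eq:hybrid} with $d_c=R$, we have
$\Phi(1)\le\frac78\psi(R)$ for every $\nu$, whereas $\uh\to\psi(R)$ as
$\nu\to\infty$. Hence the hexagonal grid is strictly suboptimal for all
sufficiently large $\nu$.
\end{corollary}
\begin{IEEEproof}
Give an area fraction just below $1/4$ the values $\rho=4$ and
$u=x=\psi(R/2)=\psi(R)/2$. Give the rest a small positive density, so that
$\E\rho\le1$, and the values $u=x=\psi(R)=\max\psi$. In both phases $f=0$ and
$x=u$, so the mixture is admissible. Its cost approaches
$(\frac18+\frac34)\psi(R)$. The limit of $\uh$ follows from \eqref{eq:water} and
the continuity of $\psi$.
\end{IEEEproof}

The reason is that a WD which already computes everything locally loses nothing
when its nearest AP moves away. Such APs are better used where they make
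offloading worthwhile.

\subsection{Impact of Network Scale}
Call a policy \emph{blind} if its decisions are independent of the fading.

\begin{corollary}\label{cor:cube}
Let $\psi$ be differentiable at $R$ with $\psi'(R)>0$. On the hexagonal grid,
the least cost of a feasible blind policy is $(\psi(R)+o(1))M/(\pi\log M)$
w.h.p. The saving from channel knowledge satisfies
\begin{equation*}
\psi(R)-\uh\sim\Big(\frac{3\gamma\,\psi(R)\psi'(R)^2}{4\pi\nu}\Big)^{1/3},
\qquad\nu\to\infty.
\end{equation*}
\end{corollary}
\begin{IEEEproof}
A blind policy has $G_{ij}=1$, so the second term on the right of
\eqref{eq:supply} vanishes. The lower bound of Theorem~\ref{thm:hex} then holds
with any positive number in place of $\gamma$. Letting that number tend to zero
gives $\psi(R)$.

Conversely, take $p_j=(1+\epsilon)\psi(R)/(\pi\log M)$. The background then
serves all WDs at distance at least $L/\log^2L$ from the boundary. The other
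WDs belong to $O(M/\log^2L)$ APs, and a constant extra energy at each of those
APs serves them.

Near each of its six corners, the hexagon is a wedge of angle $2\pi/3$. Hence
$\Pr(Z>R-s)\sim6\sqrt3\,s^2$ as $s\to0$. Put $\delta=\psi(R)-\uh$, which tends
to zero as $\nu\to\infty$. Then
\begin{equation*}
\E[Z^2(\psi(Z)-\uh)_+]\sim\frac{2\sqrt3R^2\delta^3}{\psi'(R)^2}
=\frac{4\delta^3}{3\psi'(R)^2}.
\end{equation*}
Substituting this into \eqref{eq:water} gives the formula.
\end{IEEEproof}

As an illustration, take $\psi(d)=d^2$, $\gamma=1$, and the ratio $\nu=6$ used
in \cite{he}. For $u\le1/(2\sqrt3)$, equation \eqref{eq:water} reads
\begin{equation*}
u=6\pi\Big(\frac{14}{405}-\frac{5u}{18\sqrt3}+\frac{\pi u^3}6\Big).
\end{equation*}
Its solution is $\uh\approx0.175$, less than half of the blind value
$R^2\approx0.385$. These are limiting constants. Our error terms decay only
logarithmically in $M$, so small networks are better evaluated with the
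non-asymptotic bounds of Section~\ref{sec:selection}.

\section{Conclusion}\label{sec:conclusion}
We determined the leading term of the minimum radiated energy of large WPMEC
networks under Rayleigh fading, for every path-loss exponent $\alpha\ge2$, a
fixed ratio of WDs to APs, and demands that depend on the distance to the
nearest AP. For $\alpha>2$, the hexagonal grid is asymptotically optimal. For
$\alpha=2$, the optimum is a linear program over mixtures of grids. It reduces
to one grid and a water-filling equation for pure local computing and for pure
offloading, but partial offloading can favor an uneven deployment. We have not
treated the optimal placement for $\alpha>2$ with at least order $M\log M$ WDs,
contention on the uplink, or the batteries and delays needed to approach these
limits.

\end{document}
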